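# Alternating Proximal Algorithms with Delayed Information: a Characterization of Pairwise Quadratic Couplings. Applications to Dynamical Games and PDE's

Claude

*Autonomous unpublished manuscript*

We study the proximal best response algorithm with costs-to-move when each of $n$ players acts on outdated information:

$$x_i^k=\operatorname{argmin}\Big\{f_i(\xi)+\tfrac12Q\big(x_1^{\sigma_{i1}(k)},\dots,\xi,\dots,x_n^{\sigma_{in}(k)}\big)+\tfrac{\alpha_i}{2}\|\xi-x_i^{k-1}\|^2:\ \xi\in\mathcal X_i\Big\}.$$

Here the $f_i$ are closed convex proper functions on Hilbert spaces, $Q$ is a continuous nonnegative quadratic form, and $\sigma_{ij}(k)<k$. For cyclic play without delay, Attouch, Bolte, Redont and Soubeyran proved weak convergence to a minimum point, when one exists, provided $Q$ is *pairwise*, that is, a sum of nonnegative forms in two variables each. We ask what this hypothesis characterizes.

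Call a schedule *fair* if, on average, no action receives more than its share of responses, old information dies out at a summable rate, and every player keeps moving. This covers bounded reordering of messages, independent identically distributed delays with finite mean, and independent packet losses. For any fixed $\alpha_i>0$, we prove that the algorithm converges weakly almost surely, for all fair schedules and all solvable problems, if and only if $Q$ is pairwise. If $Q$ is not pairwise, some periodic reordering of the messages produces exponential divergence on a strongly convex problem.

For simultaneous moves with constant delays the exact condition is weaker: $Q$ must remain nonnegative when its off-diagonal blocks are multiplied by complex phases. The two conditions agree for all couplings carried by a given graph exactly when each component of the graph has at most one cycle. The convergence results also hold for monotone inclusions.

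*Keywords:* Alternating minimization, proximal algorithm, weak coupling, costs to change, delays, asynchronous best response, factor width, graph covers, monotone inclusions

*Mathematics Subject Classification:* 65K05, 47H05, 49M27, 68W15, 90C25, 91A10

## 1. Introduction

### 1.1. Problem statement

This paper concerns the problem

$$\min\Big\{L(x)=\sum_{i=1}^nf_i(x_i)+\frac12Q(x):\ x\in\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n\Big\},\tag{1}$$

where

- $n\ge2$ and the $\mathcal X_i$ are nonzero real Hilbert spaces;
- the $f_i:\mathcal X_i\to\mathbb R\cup\{+\infty\}$ are closed convex proper functions;
- $Q(x)=\langle Mx,x\rangle$, with $M=(M_{ij})$ bounded, self-adjoint and nonnegative. We write $D_i=M_{ii}$.

More generally, given maximal monotone operators $T_i$ on $\mathcal X_i$, we consider the inclusion

$$0\in T_i(x_i)+(Mx)_i,\qquad i=1,\dots,n.\tag{2}$$

Its solution set is denoted by $\mathcal S$. Problem (1) is the case $T_i=\partial f_i$.

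The form $Q$ is *pairwise* if $Q(x)=\sum_{i<j}Q_{ij}(x_i,x_j)$ with $Q_{ij}$ continuous nonnegative quadratic forms. Taking square roots, one can then write

$$Q(x)=\sum_{i<j}\|A_{ij}x_i-A_{ji}x_j\|^2,\tag{3}$$

where $A_{ij}$ and $A_{ji}$ are bounded operators from $\mathcal X_i$ and $\mathcal X_j$ into a common Hilbert space.

Following [4], Attouch, Bolte, Redont and Soubeyran [3] let the players give proximal best responses in cyclic order. They prove weak convergence to a point of $\mathcal S$ when $\mathcal S\neq\emptyset$ and $Q$ is pairwise [3, Theorems 3.1 and 3.2].

In their proof the pairwise hypothesis serves to make certain terms telescope. It is not necessary for the conclusion: if $L$ is strongly convex, cyclic play converges whatever $Q$ is. So it is natural to ask the following question, which does not seem to have been raised.

*Is there a property of the algorithm that holds for the pairwise couplings and for no others?*

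We show that there is one. Pairwise couplings are those for which the players need not be up to date about one another.

### 1.2. Description of the algorithm with delays

A *schedule* specifies, for each date $k\ge1$, the set $I_k$ of players who move. For $i\in I_k$ and $j\ne i$, it also specifies the date $\sigma_{ij}(k)<k$ of the action of $j$ to which $i$ responds. Given costs-to-move $\alpha_i>0$ and a bounded deterministic past $(x^m)_{m\le0}$, the algorithm reads

$$(\mathcal A)\qquad\begin{cases}0\in T_i(x_i^k)+D_ix_i^k+\displaystyle\sum_{j\ne i}M_{ij}x_j^{\sigma_{ij}(k)}+\alpha_i(x_i^k-x_i^{k-1})&\text{if }i\in I_k,\\[1mm] x_i^k=x_i^{k-1}&\text{if }i\notin I_k.\end{cases}$$

It is well defined because $T_i+D_i+\alpha_iI$ has an everywhere defined Lipschitz inverse [9]. We say that the players move *in rounds* if $I_k=\{1,\dots,n\}$ for all $k$.

In Section 2 we define fair schedules. We prove that $(\mathcal A)$ converges under all of them when $Q$ is pairwise and $\mathcal S\ne\emptyset$, with no relation imposed between the $\alpha_i$ and the delays.

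Section 3 contains the converse, which is the main point of the paper. If $Q$ is not pairwise, then for any $\alpha_i$ there are a strongly convex problem and a periodic fair schedule on which the algorithm diverges. That schedule loses no message and repeats none, but it changes their order.

In Section 4 we determine the couplings that withstand all constant delays, and the interaction graphs on which reordering is more harmful than delay. Section 5 gives two applications.

### 1.3. Link with asynchronous iterations and graph covers

For scalar linear iterations, Chazan and Miranker [10] showed that convergence under all bounded delays is equivalent to a diagonal dominance condition. For vector variables, the convergence results we know fall into three groups.

- Some adapt the step size to the delays [7, 15, 20]. For instance, Traoré, Salzo and Villa [20] obtain almost sure weak convergence of a forward-backward method with a general smooth convex coupling, using steps of the order of the inverse of the largest delay.
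- Some rely on a maximum norm [7, 22]. Wu, Liu, Magnússon and Johansson [22] obtain delay-free parameters, in finite dimension, for the strong coupling $\sum w_{ij}\|x_i-x_j\|^2$ under arbitrary bounded delays.
- Some change the algorithm, adding dual variables and a coordination step [12].

Here the algorithm and its parameters are left untouched, the coupling is weak, and the conditions are necessary and sufficient. Our results do not contain those of [20] or [22], since $Q$ is quadratic and our schedules are fair. For weak couplings, bounded delays alone do not ensure convergence (Section 2.4).

Pairwise forms are known in semidefinite programming as matrices of block factor width two [8, 23]. For scalar variables, Ruozzi and Tatikonda [18, Theorem 11] showed that scaled diagonal dominance is equivalent to the positive definiteness of all graph covers. Proposition 3.1 is a semidefinite version of this for Hilbert-valued variables. Its proof uses the idea of Vontobel and Koetter [21] that covers realize locally consistent marginals.

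Several other ideas are borrowed.

- Storing the energy of the messages in transit is usual in passivity-based control [11].
- Phase conditions are classical for delay-independent stability of linear equations [14].
- The contrast between Sections 3 and 4 parallels that between time-varying and time-invariant uncertainty in robust control [5, 19].
- The passage from an averaged matrix to a periodic product is familiar from the theory of the joint spectral radius [6].
- Theorem 4.2(a) is close to the decomposition theorems of [1] for trees and of [2] for operators of numerical radius one.

## 2. The case of pairwise couplings

### 2.1. Fair schedules

Schedules may be random. We assume that $I_k$ and the dates $\sigma_{ij}(k)$, $i\in I_k$, are $\mathcal F_k$-measurable for some filtration $(\mathcal F_k)_{k\ge0}$. An action is dated by the time when it was chosen, so $\sigma_{ij}(k)$ is either a date at which $j$ moved or a date $\le0$. Let $\chi_{ij}(k,m)$ be the indicator of the event $\{i\in I_k,\ \sigma_{ij}(k)=m\}$.

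The schedule is **fair** if there are constants $\rho_1,\dots,\rho_n>0$, $c>0$, an integer $\ell\ge 1$, and a summable sequence $\phi\ge0$ such that, almost surely and for all $i\neq j$:

- **(F1)** $\ \mathbb E\big[\sum_{k>m}\chi_{ij}(k,m)\mid\mathcal F_m\big]\le\dfrac{\rho_i}{\rho_j}\mathbf 1_{\{j\in I_m\}}$ for $m\ge1$;
- **(F2)** $\ \mathbb E\big[\sum_{m\le K}\chi_{ij}(k,m)\mid\mathcal F_K\big]\le\phi(k-K)$ for $0\le K<k$;
- **(F3)** $\ \mathbb P\big(i\in I_k\text{ for some }k\in(K,K+\ell]\mid\mathcal F_K\big)\ge c$ for $K\ge0$.

One should think of $\rho_i$ as the rate at which player $i$ moves. Condition (F1) says that an action of $j$ cannot expect more than its share $\rho_i/\rho_j$ of the responses of $i$. The algorithm itself uses none of these constants.

### 2.2. Convergence

We make the following assumptions:

$$(\mathcal H)\quad\begin{cases}\text{- the }T_i\text{ are maximal monotone and }\mathcal S\ne\emptyset;\\ \text{- }Q\text{ is pairwise};\\ \text{- the schedule is fair.}\end{cases}$$

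**Theorem 2.1.** *Under $(\mathcal H)$, for all $\alpha_i>0$ and every bounded past, the sequence generated by $(\mathcal A)$ converges weakly, almost surely, to a point of $\mathcal S$. Moreover $\sum_k\mathbb E\|x^k-x^{k-1}\|^2<+\infty$. If $T_i=\partial f_i$ for all $i$, then $L(x^k)\to\min L$ almost surely.*

**Proof.** For each $K$, induction shows that $x^K$ takes countably many values and that $\sup_{m\le K}\|x^m\|$ is bounded by a constant. So there is no difficulty with measurability or integrability.

Fix $\bar x\in\mathcal S$ and use the representation (3). Set $e^k=x^k-\bar x$, $d^k=x^k-x^{k-1}$ and, for $i\in I_k$,

$$r_{ij}^k=A_{ij}e_i^k-A_{ji}e_j^{\sigma_{ij}(k)}.$$

Since $(Mx)_i=\sum_{j\ne i}A_{ij}^*(A_{ij}x_i-A_{ji}x_j)$, the algorithm gives

$$-(M\bar x)_i-\alpha_id_i^k-\sum_{j\ne i}A_{ij}^*r_{ij}^k\in T_i(x_i^k),\qquad i\in I_k.\tag{4}$$

Compare this with $-(M\bar x)_i\in T_i(\bar x_i)$. Monotonicity and the identity $2\langle a-b,a\rangle=\|a\|^2-\|b\|^2+\|a-b\|^2$ yield, for $i\in I_k$,

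$$\alpha_i\big(\|e_i^k\|^2-\|e_i^{k-1}\|^2+\|d_i^k\|^2\big)+\sum_{j\ne i}\Big(\|A_{ij}e_i^k\|^2-\|A_{ji}e_j^{\sigma_{ij}(k)}\|^2+\|r_{ij}^k\|^2\Big)\le0.\tag{5}$$

*Step 1: two supermartingales.* For $m\le K$, let

$$w_{ij}^K(m)=\mathbb E\Big[\sum_{k>K}\chi_{ij}(k,m)\ \Big|\ \mathcal F_K\Big],\qquad W_{ij}^K=\sum_{m\le K}w_{ij}^K(m).$$

Thus $w_{ij}^K(m)$ counts the responses still to be expected to the action $x_j^m$. By (F2), $W_{ij}^K\le\sum\phi$. For $m<K$ we have

$$w_{ij}^{K-1}(m)=\mathbb E\big[\chi_{ij}(K,m)+w_{ij}^K(m)\mid\mathcal F_{K-1}\big],$$

while $w_{ij}^K(K)$ is bounded by (F1). Let $h(m)$ stand either for $\|A_{ji}e_j^m\|^2$ or for $1$. Then $H^K=\rho_i^{-1}\sum_{m\le K}w_{ij}^K(m)h(m)$ satisfies

$$\mathbb E[H^K\mid\mathcal F_{K-1}]\le H^{K-1}+\mathbb E\Big[\frac{\mathbf 1_{\{j\in I_K\}}}{\rho_j}h(K)-\frac{\mathbf 1_{\{i\in I_K\}}}{\rho_i}h(\sigma_{ij}(K))\ \Big|\ \mathcal F_{K-1}\Big].\tag{6}$$

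Take $h=1$ and add (6) for $(i,j)$ and $(j,i)$. The last terms cancel, so $W_{ij}^K/\rho_i+W_{ji}^K/\rho_j$ is a nonnegative supermartingale. It converges almost surely to some $\omega_{ij}\ge0$, which does not depend on $\bar x$.

Next define

$$V_K=\sum_i\frac{\alpha_i}{\rho_i}\|e_i^K\|^2+\sum_{i\ne j}\frac1{\rho_i}\sum_{m\le K}w_{ij}^K(m)\|A_{ji}e_j^m\|^2,\qquad\eta_K=\sum_{i\in I_K}\frac1{\rho_i}\Big(\alpha_i\|d_i^K\|^2+\sum_{j\ne i}\|r_{ij}^K\|^2\Big).$$

Sum (6), with $h(m)=\|A_{ji}e_j^m\|^2$, over all ordered pairs, and exchange $i$ and $j$ in the terms containing $h(K)$. Adding the inequalities (5) with weights $1/\rho_i$, we get

$$\mathbb E[V_K+\eta_K\mid\mathcal F_{K-1}]\le V_{K-1}.$$

This has the following consequences:

**a.** $V_K$ converges almost surely, and $(x^K)$ is almost surely bounded;

**b.** $\sum_k\mathbb E\eta_k<+\infty$, so that $\sum_k\mathbb E\|d^k\|^2<+\infty$ and $\eta_k\to0$ almost surely;

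**c.** $\Delta_K=\mathbb E[\sum_{k>K}\eta_k\mid\mathcal F_K]$ tends to $0$ almost surely, being a nonnegative supermartingale whose mean tends to $0$.

*Step 2: the delayed terms catch up.* We claim that, almost surely,

$$A_{ij}e_i^K-A_{ji}e_j^K\to0,\tag{7}$$

$$\sum_{m\le K}w_{ij}^K(m)\,\|A_{ji}e_j^m-A_{ij}e_i^K\|^2\to0.\tag{8}$$

Choose $s$ with $\sum_{l>s}\phi(l)\le c/2$, and condition on $\mathcal F_K$. By (F3), player $i$ moves in $(K+s,K+s+\ell]$ with probability at least $c$. By (F2), the probability that, at some date after $K+s$, player $i$ responds to an action of $j$ dated $\le K$ is at most $c/2$. So with probability at least $c/2$ there is $k$ with

$$i\in I_k,\qquad K<\sigma_{ij}(k)<k\le K+s+\ell.$$

On this event, $A_{ij}e_i^K-A_{ji}e_j^K$ differs from $r_{ij}^k$ by at most a constant times $\sum_{l=K+1}^{K+s+\ell}\|d^l\|$. Its squared norm is therefore at most $C\sum_{l>K}\eta_l$. As it is $\mathcal F_K$-measurable, we obtain $\frac c2\|A_{ij}e_i^K-A_{ji}e_j^K\|^2\le C\Delta_K$, and (7) follows from **c**.

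The sum in (8) equals

$$\mathbb E\Big[\sum_{k>K}\sum_{m\le K}\chi_{ij}(k,m)\,\|A_{ji}e_j^m-A_{ij}e_i^K\|^2\ \Big|\ \mathcal F_K\Big].$$

When $\chi_{ij}(k,m)=1$, the vector inside the norm is $-r_{ij}^k+A_{ij}(x_i^k-x_i^K)$. Hence, for any $s\ge1$, the terms with $k\le K+s$ contribute at most $C_s\Delta_K$. By (F2), the others contribute at most $C\sup_{m\le K}\|e^m\|^2\sum_{l>s}\phi(l)$. Letting $K\to\infty$ and then $s\to\infty$ proves (8).

*Step 3: cluster points.* By (F3), every player moves infinitely often, almost surely. Let $g_i^K\in T_i(x_i^K)$ be given by (4) at the last move of $i$ up to date $K$. By **b**, $g^K\to-M\bar x$, and by (7), $Me^K\to0$. So $g^K+Mx^K\to0$ strongly.

The operator $(T_1,\dots,T_n)+M$ is maximal monotone, so its graph is sequentially weak-strong closed [9]. Every weak cluster point of $(x^K)$ thus lies in $\mathcal S$. In the variational case $g^K+Mx^K\in\partial L(x^K)$, and the subgradient inequality gives $L(x^K)\to\min L$.

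*Step 4: uniqueness of the cluster point.* Consider the random Hilbert norm

$$\mathcal N(v)^2=\sum_i\frac{\alpha_i}{\rho_i}\|v_i\|^2+\sum_{i<j}\omega_{ij}\|A_{ij}v_i\|^2.$$

It is equivalent to the norm of $\mathcal X$ and does not depend on $\bar x$. From (7), (8) and **a** we get $V_K-\mathcal N(e^K)^2\to0$. Hence $\mathcal N(x^K-\bar x)$ converges almost surely.

All possible iterates, and therefore all their weak cluster points, lie in a fixed separable closed subspace $\mathcal X^\circ$. As in [13], apply the preceding conclusion to a countable dense subset of $\mathcal S\cap\mathcal X^\circ$. Outside one null set, $\mathcal N(x^K-\bar x)$ then converges for every $\bar x\in\mathcal S\cap\mathcal X^\circ$. Opial's lemma [16] completes the proof. $\square$

### 2.3. Typical examples

**Cyclic play.** In the algorithm of [3], one player moves at each date, and each action receives exactly one response from each other player. The schedule is fair with $\rho_i=1$.

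**Reordering.** Let the players move in rounds, with $\sigma_{ij}$ deterministic and injective and $k-\sigma_{ij}(k)$ bounded. The schedule is fair with $\rho_i=1$. Constant delays are a special case.

**Random delays.** Let the players move in rounds, and let the arrays of delays $(k-\sigma_{ij}(k))_{i\ne j}$, $k\ge1$, be independent and identically distributed with finite means. Then (F1) holds with equality and $\rho_i=1$. Condition (F2) holds with $\phi(s)=\max_{i\ne j}\mathbb P(k-\sigma_{ij}(k)\ge s)$.

**Free clocks on a lossy network.** At each date, player $i$ moves with probability $\rho_i>0$, and then all players send their current actions to all the others. A message from $j$ to $i$ takes a time $\theta\in\{1,2,\dots,+\infty\}$. The law of $\theta$ depends only on $(i,j)$ and is not concentrated at $+\infty$. All these draws are independent. A player responds to the most recently sent message among those received, or to $x_j^0$ if there is none. The filtration records the moves and arrivals so far.

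Put $p_r=\prod_{t=1}^r\mathbb P(\theta>t)$ and $p_0=1$. A message sent at date $s$ is the one in use at date $s+r$ with probability $p_{r-1}-p_r$, independently of $\mathcal F_s$. These probabilities add up to $1$. An action of $j$ is carried by $1/\rho_j$ messages on average, so it can expect exactly $\rho_i/\rho_j$ responses from $i$. This is (F1). Condition (F2) holds with an exponentially decreasing $\phi$, and (F3) is clear.

### 2.4. On the role of fairness

**The mean delay must be finite.** Take $n=2$, $\mathcal X_i=\mathbb R$, $Q=(x_1-x_2)^2$, $f_i(\xi)=\xi^2/2$, $\alpha_i=1$, and the constant past $(1,1)$. In rounds, the algorithm is $3x_i^k=x_i^{k-1}+x_j^{\sigma_{ij}(k)}$, and all iterates are nonnegative.

If the delays are independent and identically distributed with infinite mean, the Borel–Cantelli lemma shows that $\sigma_{12}(k)\le0$ infinitely often. Then $x_1^k\ge1/3$ infinitely often, although $\mathcal S=\{0\}$.

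**Bounded delays cannot replace (F1).** Take $\mathcal X_1=\mathcal X_2=\mathbb R^2$, $f_i=0$, $\alpha_i=1$ and $Q=\|Ax_1-Bx_2\|^2$ with $A,B$ invertible. In the variables $a=Ax_1$, $b=Bx_2$, a response to $b$ replaces $a$ by $a+E(b-a)$, where $E=AA^*(I+AA^*)^{-1}$. Choose $A$ so that $E=\operatorname{diag}(1-t,t)$. Choose $B$ so that the analogous matrix of player 2 is $E$ rotated by $\pi/4$.

Suppose player 1 responds $N=\lceil t^{-2}\rceil$ times to $b$ and then once to $b'$. As $t\to0$, the final position tends to $(b_1',b_2)$. In the limit, player 1 can thus produce the four points $(\pm1,\pm1)$ from $(\pm1,0),(0,\pm1)$. Likewise player 2 can produce $(\pm2,0),(0,\pm2)$ from $(\pm1,\pm1)$.

Let both players perform these four operations in each period of $4(N+1)$ rounds, using the opponent's four final positions from the preceding period. The linear map acting on the eight final positions tends, as $t\to0$, to a map with eigenvalue $\sqrt2$. So for small $t$ the algorithm has exponentially divergent trajectories, although $Q$ is pairwise and the delays are bounded.

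## 3. The case of general couplings

### 3.1. Lifts of a quadratic form

Let $q\ge1$, and let $\pi_{ij}$, $i\ne j$, be permutations of $\{1,\dots,q\}$ with $\pi_{ji}=\pi_{ij}^{-1}$. The corresponding *lift* of $Q$ is the form on $\mathcal X^q$ given by

$$Q^\pi(u)=\sum_{s=1}^q\Big(\sum_i\langle D_iu_{i,s},u_{i,s}\rangle+\sum_{i\ne j}\langle M_{ij}u_{j,\pi_{ij}(s)},u_{i,s}\rangle\Big).$$

In words, each player is cloned $q$ times, and clone $s$ of $i$ interacts with clone $\pi_{ij}(s)$ of $j$.

**Proposition 3.1.** *The form $Q$ is pairwise if and only if all its lifts are nonnegative.*

**Proof.** If $Q$ is pairwise, then $Q^\pi(u)=\sum_{i<j}\sum_sQ_{ij}(u_{i,s},u_{j,\pi_{ij}(s)})\ge0$.

For the converse, suppose first that $\mathcal X$ is finite dimensional and that $Q$ is not pairwise. The pairwise forms make up a convex cone, which is closed because $0\le Q_{ij}\le Q$ in any decomposition. By separation, there is a symmetric block matrix $C=(C_{ij})$ such that

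$$\operatorname{tr}(MC)<0,\qquad C^{[ij]}=\begin{pmatrix}C_{ii}&C_{ij}\\C_{ji}&C_{jj}\end{pmatrix}\ge0\quad\text{for all }i<j.$$

After adding a small multiple of the identity, we may assume that each $C_{ii}$ is positive definite. Let $\gamma_i$ and $\gamma_{ij}$ be the centered Gaussian laws with covariances $C_{ii}$ and $C^{[ij]}$. The marginals of $\gamma_{ij}$ are $\gamma_i$ and $\gamma_j$, and these have no atoms.

Let $\varepsilon>0$. For $q$ large, there are partitions of $\mathcal X_i$ into Borel sets $B_{i,1},\dots,B_{i,q}$ of $\gamma_i$-measure $1/q$, and vectors $u_{i,s}$, such that $h_i=\sum_su_{i,s}\mathbf 1_{B_{i,s}}$ is within $\varepsilon$ of the identity map in $L^2(\gamma_i)$. To see this, start from a simple function within $\varepsilon/2$ of the identity and cut its level sets into pieces of measure $1/q$. The remainders have total measure $O(1/q)$; regroup them into further pieces, on which $h_i=0$.

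The matrices $P_{ij}(s,t)=q\,\gamma_{ij}(B_{i,s}\times B_{j,t})$, $i<j$, are doubly stochastic, and

$$\frac1q\Big(\sum_{i,s}\langle D_iu_{i,s},u_{i,s}\rangle+2\sum_{i<j}\sum_{s,t}P_{ij}(s,t)\langle M_{ij}u_{j,t},u_{i,s}\rangle\Big)=\sum_i\int\langle D_ih_i,h_i\rangle\,d\gamma_i+2\sum_{i<j}\int\langle M_{ij}h_j,h_i\rangle\,d\gamma_{ij}.$$

The right-hand side tends to $\operatorname{tr}(MC)$ as $\varepsilon\to0$, so it is negative for small $\varepsilon$. The left-hand side is affine in each $P_{ij}$. By Birkhoff's theorem it remains negative for some choice of permutation matrices. Thus some lift takes a negative value.

In general, suppose that all lifts are nonnegative. By the above, the restriction of $Q$ to each product $\mathcal Y$ of nonzero finite dimensional subspaces $\mathcal Y_i\subset\mathcal X_i$ is a sum of nonnegative forms $Q_{ij}^{\mathcal Y}$. These have norm at most $\|M\|$. Extend them to $\mathcal X_i\times\mathcal X_j$ by orthogonal projection. As $\mathcal Y$ increases, a subnet converges in the weak operator topology, and the limits give a pairwise decomposition of $Q$. $\square$

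### 3.2. The characterization

The counterexamples will use the strongly convex functions

$$f_i=\delta_{\mathcal Y_i}+\frac\varepsilon2\|\cdot\|^2,\qquad\varepsilon>0,\tag{9}$$

where $\delta_{\mathcal Y_i}$ is the indicator function of a finite dimensional subspace $\mathcal Y_i\subset\mathcal X_i$. When $\mathcal X_i$ is finite dimensional, one may take $\mathcal Y_i=\mathcal X_i$. For these functions $\mathcal S=\{0\}$.

We say that $(x^k)$ *diverges exponentially* if $\limsup\|x^k\|^{1/k}>1$. A schedule in rounds is *periodic* if, for some $p\ge1$, $\sigma_{ij}(k+p)=\sigma_{ij}(k)+p$ for all $i,j,k$.

**Theorem 3.2.** *Let $Q$ be a continuous nonnegative quadratic form, and fix $\alpha_1,\dots,\alpha_n>0$. The following are equivalent:*

*(i) $Q$ is pairwise;*

*(ii) for all maximal monotone $T_i$ with $\mathcal S\ne\emptyset$, every fair schedule and every bounded past, $(\mathcal A)$ converges weakly, almost surely, to a point of $\mathcal S$;*

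*(iii) $(\mathcal A)$ has no exponentially divergent trajectory when the $f_i$ are of the form (9), the players move in rounds, and the schedule is deterministic and periodic with injective $\sigma_{ij}$.*

**Proof.** Theorem 2.1 gives (i) $\Rightarrow$ (ii). The schedules in (iii) are fair, so (ii) $\Rightarrow$ (iii). Assume now that $Q$ is not pairwise. The plan is to let successive time slots play the part of the clones in a lift.

*Step 1: an unstable iteration on the lift.* By Proposition 3.1, $Q^\pi(u^\circ)<0$ for some $q$, $\pi$ and $u^\circ$. Choose finite dimensional subspaces $\mathcal Y_i$ containing the $u^\circ_{i,s}$, and $\varepsilon>0$ with $Q^\pi(u^\circ)+\varepsilon\|u^\circ\|^2<0$. Take the functions (9).

From now on we work in $\mathcal Y=\prod\mathcal Y_i$. We replace the blocks of $M$ by their compressions and set $D_i^\varepsilon=D_i+\varepsilon I$. For a past in $\mathcal Y$, the algorithm in rounds is

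$$(\alpha_iI+D_i^\varepsilon)x_i^k=\alpha_ix_i^{k-1}-\sum_{j\ne i}M_{ij}x_j^{\sigma_{ij}(k)}.\tag{10}$$

Define $J$ on $\mathcal Y^q$ by

$$(Ju)_{i,s}=-(D_i^\varepsilon)^{-1}\sum_{j\ne i}M_{ij}u_{j,\pi_{ij}(s)}.$$

It is self-adjoint for the inner product $\sum_{i,s}\langle D_i^\varepsilon u_{i,s},v_{i,s}\rangle$. In that inner product, the quadratic form of $I-J$ is $Q^\pi+\varepsilon\|\cdot\|^2$, which takes a negative value. So $J$ has an eigenvalue $\lambda>1$.

*Step 2: a family of schedules.* Cut time into periods of $qN$ rounds, and each period into $q$ slots of $N$ rounds. For $b\in\mathbb Z/N\mathbb Z$, *rule $b$* is the following. In round $r$ of slot $s$, player $i$ responds to the action taken by $j$ in round $r+b\pmod N$ of slot $\pi_{ij}(s)$ of the preceding period.

Under each rule, $\sigma_{ij}$ maps a period bijectively onto the preceding one. By (10), the list of actions of a period, an element of $\mathcal Y^{qN}$, is obtained from the preceding list by a linear map $G_b$.

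*Step 3: the average map is unstable.* Let $\bar G=\frac1N\sum_bG_b$. Within a period, the solution of (10) depends linearly on the last action of the preceding period and on the actions responded to. So $\bar G$ describes a period in which each action responded to is replaced by its mean over its slot.

Let $\Pi:\mathcal Y^{qN}\to\mathcal Y^q\times\mathcal Y$ send a list to $(u,v)$, where $u$ consists of its $q$ slot means and $v$ is its last action. Then $\bar G=B\Pi$ for some linear map $B$. During slot $s$, the averaged recursion reads

$$x^k-(Ju)_s=R\big(x^{k-1}-(Ju)_s\big),\qquad R=\operatorname{diag}\big(\alpha_i(\alpha_iI+D_i^\varepsilon)^{-1}\big),\quad\|R\|<1.$$

Consequently, as $N\to\infty$, the map $\Pi B$ on the fixed space $\mathcal Y^q\times\mathcal Y$ converges to

$$(u,v)\mapsto\big(Ju,(Ju)_q\big).$$

This limit has the eigenvalue $\lambda$. Since $\Pi B$ and $B\Pi$ have the same nonzero eigenvalues, we can fix $N$ so that $\bar G$ has spectral radius greater than $1$.

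*Step 4: a periodic product is unstable.* Suppose that every finite product $G_{b_l}\cdots G_{b_1}$ had spectral radius at most $1$. As $\bar G^l$ is the average of the products of length $l$, we would have $|\operatorname{tr}\bar G^l|\le\dim\mathcal Y^{qN}$ for all $l$.

The series $\sum_{l\ge0}t^l\operatorname{tr}\bar G^l$ would then be holomorphic in the unit disc. But near $0$ it equals $\sum_\mu(1-\mu t)^{-1}$, where $\mu$ runs over the eigenvalues of $\bar G$ with multiplicity. This function has a pole in the unit disc, a contradiction.

So some product $G_{b_l}\cdots G_{b_1}$ has spectral radius greater than $1$. Apply the rules $b_1,\dots,b_l$ periodically. For the period preceding date $1$, take the real or the imaginary part of a dominant eigenvector, and take $0$ before it. One of these two pasts gives an exponentially divergent trajectory, so (iii) fails. $\square$

Since the $\alpha_i$ are arbitrary, no fixed amount of friction makes a non-pairwise coupling safe against all fair schedules. The delays in the counterexample depend, of course, on the $\alpha_i$.

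## 4. The case of constant delays

### 4.1. The exact condition

Let the players move in rounds with $\sigma_{ij}(k)=k-\tau_{ij}$, where the $\tau_{ij}\ge1$ are arbitrary integers. Messages now arrive in the order in which they were sent.

For complex numbers $z=(z_{ij})_{i\ne j}$ with $z_{ji}=\overline{z_{ij}}$, let $M[z]$ be the self-adjoint operator on the complexification of $\mathcal X$ with diagonal blocks $D_i$ and off-diagonal blocks $z_{ij}M_{ij}$. We call $Q$ **phase-nonnegative** if $M[z]\ge0$ whenever all $|z_{ij}|=1$. By convexity, $M[z]\ge0$ then holds whenever all $|z_{ij}|\le1$.

Pairwise forms are phase-nonnegative. Indeed, for $|z_{ij}|=1$, formula (3) gives

$$\langle M[z]u,u\rangle=\sum_{i<j}\|A_{ij}u_i-z_{ij}A_{ji}u_j\|^2.$$

We shall use the operator Fejér–Riesz theorem of Rosenblum [17]. *Let $\Phi(\zeta)=\sum_{r=-\tau}^\tau\Phi_r\zeta^r$ have bounded operator coefficients on a complex Hilbert space, and suppose that $\Phi(\zeta)\ge0$ for $|\zeta|=1$. Then $\Phi(\zeta)=F(\zeta)^*F(\zeta)$ for $|\zeta|=1$, where $F(\zeta)=\sum_{r=0}^\tau F_r\zeta^r$ has bounded operator coefficients.*

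**Theorem 4.1.** *Let $Q$ be a continuous nonnegative quadratic form, fix $\alpha_1,\dots,\alpha_n>0$, and let the players move in rounds.*

*(a) If $Q$ is phase-nonnegative, then $(\mathcal A)$ converges weakly to a point of $\mathcal S$, for all maximal monotone $T_i$ with $\mathcal S\neq\emptyset$, all constant delays and every bounded past.*

*(b) Otherwise there are functions (9), constant delays and a bounded past for which $(\mathcal A)$ diverges exponentially.*

**Proof.** (a) Fix $\bar x\in\mathcal S$, define $e^k$ and $d^k$ as before, and put $\tau=\max\tau_{ij}$. Monotonicity gives

$$\sum_i\alpha_i\big(\|e_i^k\|^2-\|e_i^{k-1}\|^2+\|d_i^k\|^2\big)+2\beta_k\le0,\qquad\beta_k=\sum_i\Big\langle D_ie_i^k+\sum_{j\ne i}M_{ij}e_j^{k-\tau_{ij}},\,e_i^k\Big\rangle.\tag{11}$$

For $|\zeta|=1$, let $\Phi(\zeta)=M[z]$ with $z_{ij}=\frac12(\zeta^{\tau_{ij}}+\zeta^{-\tau_{ji}})$. Then $\Phi(\zeta)\ge0$, so $\Phi=F^*F$ as above.

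Consider for a moment an arbitrary finitely supported sequence $(e^k)_{k\in\mathbb Z}$ in $\mathcal X$, and let $\hat e(\zeta)=\sum e^k\zeta^k$. By Parseval's identity,

$$\sum_k\beta_k=\int_{|\zeta|=1}\langle\Phi\hat e,\hat e\rangle\,\frac{|d\zeta|}{2\pi}=\sum_k\|y^k\|^2,\qquad y^k=\sum_{r=0}^\tau F_re^{k-r}.$$

Apply this to the sequence obtained by replacing $e^l$ with $0$ for $l>k$. For that sequence $\beta_l=0$ when $l>k$, and we find

$$\sum_{l\le k}\beta_l=\sum_{l\le k}\|y^l\|^2+U_k,\qquad U_k=\sum_{l=1}^\tau\Big\|\sum_{r=l}^\tau F_re^{k+l-r}\Big\|^2\ge0.$$

Subtracting the same identity at $k-1$ gives $\beta_k=\|y^k\|^2+U_k-U_{k-1}$. This relation involves only $e^{k-\tau},\dots,e^k$, so it holds for every sequence.

Return to the algorithm. By (11), the quantity $V_k=\sum_i\alpha_i\|e_i^k\|^2+2U_k$ satisfies

$$V_k+\sum_i\alpha_i\|d_i^k\|^2\le V_{k-1}.$$

Hence $V_k$ converges, $(x^k)$ is bounded and $d^k\to0$. In particular $x_j^{k-\tau_{ij}}-x_j^k\to0$. So $(\mathcal A)$ provides $g_i^k\in T_i(x_i^k)$ with $g^k+Mx^k\to0$, and all weak cluster points lie in $\mathcal S$. Finally $V_k-\mathcal N(e^k)^2\to0$, where

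$$\mathcal N(v)^2=\sum_i\alpha_i\|v_i\|^2+2\sum_{l=1}^\tau\Big\|\sum_{r=l}^\tau F_rv\Big\|^2.$$

This is an equivalent Hilbert norm, independent of $\bar x$, and Opial's lemma applies.

(b) Suppose that $\langle M[z]u,u\rangle<0$ with all $|z_{ij}|=1$. Write $\mathrm i=\sqrt{-1}$. By density, we may assume that $z_{ij}=e^{-2\pi\mathrm i\,a_{ij}/q}$ for integers $q\ge1$ and $1\le a_{ij}\le q$.

Choose finite dimensional $\mathcal Y_i$ containing the real and imaginary parts of $u_i$, and $\varepsilon>0$ with $\langle M[z]u,u\rangle+\varepsilon\|u\|^2<0$. With the functions (9), the algorithm is again (10).

Let $O$ be the off-diagonal part of the compressed operator $M[z]$, and let $D^\varepsilon=\operatorname{diag}(D_i^\varepsilon)$. As before, $-(D^\varepsilon)^{-1}O$ has an eigenvalue $\lambda>1$. So the entire function

$$\psi(w)=\det(D^\varepsilon+e^{-w}O)$$

vanishes at $w=\log\lambda>0$. It is not identically zero, since $\psi(w)\to\det D^\varepsilon>0$ as $w\to+\infty$.

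For an integer $N\ge1$, set

$$\tau_{ij}=N(a_{ij}+qN),\qquad\zeta=\exp\Big(\frac{2\pi\mathrm i}{qN}+\frac w{qN^2}\Big).$$

The recursion (10) has a complex solution $\zeta^k\xi$ with $\xi\ne0$ exactly when $\psi_N(w)=0$. Here $\psi_N(w)$ is the determinant of the block matrix with diagonal blocks $D_i^\varepsilon+\alpha_i(1-\zeta^{-1})I$ and off-diagonal blocks $\zeta^{-\tau_{ij}}M_{ij}$.

As $N\to\infty$, we have $\zeta\to1$ and

$$\zeta^{-\tau_{ij}}=z_{ij}\,e^{-w(1+a_{ij}/(qN))}\to z_{ij}e^{-w},$$

locally uniformly in $w$. Thus $\psi_N\to\psi$ locally uniformly. By Hurwitz's theorem, $\psi_N$ has a zero with $\operatorname{Re}w>0$ when $N$ is large. For this zero $|\zeta|>1$. The real or the imaginary part of $\zeta^k\xi$ is then an exponentially divergent trajectory with a bounded past. $\square$

The proof of (a) is unchanged if $\tau_{ij}=0$ is allowed for $j<i$, the players then moving in the order $1,\dots,n$ within each round. In particular, the weak convergence in [3, Theorems 3.1 and 3.2] extends to all phase-nonnegative couplings.

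### 4.2. When does the order of the messages matter?

Let $\Gamma$ be a simple graph on $\{1,\dots,n\}$. We say that $Q$ is *carried by* $\Gamma$ if $M_{ij}=0$ whenever $i\ne j$ are not adjacent.

**Theorem 4.2.** *(a) If each connected component of $\Gamma$ contains at most one cycle, then every phase-nonnegative form carried by $\Gamma$ is pairwise.*

*(b) Otherwise there is a positive definite form on $(\mathbb R^2)^n$, carried by $\Gamma$, which is phase-nonnegative and not pairwise.*

**Proof.** (a) After complexification, the operator of a lift $Q^\pi$ has blocks $D_i\otimes I$ and $M_{ij}\otimes P_{ij}$, where the $P_{ij}=P_{ji}^*$ are $q\times q$ permutation matrices. Conjugation by $\operatorname{diag}(I\otimes U_i)$, with $U_i$ unitary, replaces $P_{ij}$ by $U_i^*P_{ij}U_j$.

In each component, choose a spanning tree, and choose the $U_i$ so that these matrices are the identity on the tree. At most one edge of the component remains. Multiplying all the $U_i$ of the component on the right by a common unitary matrix makes the matrix of this edge diagonal.

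The lift is thus unitarily equivalent to a direct sum of $q$ operators $M[z]$ with $|z_{ij}|=1$. So it is nonnegative, and Proposition 3.1 applies.

(b) It suffices to treat a connected graph with more than one cycle, since we can add $\|x_i\|^2$ for the vertices of the other components. Choose a spanning tree. At least two edges lie outside it. To two such edges attach the matrices

$$K'=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad K''=\begin{pmatrix}1&0\\0&-1\end{pmatrix},$$

and to every other edge the identity. Let $K_{ij}$ be the matrix of the edge $\{i,j\}$, and set

$$Q_0(x)=\sum_{\{i<j\}\in\Gamma}\|x_i-K_{ij}x_j\|^2.$$

For $|z_{ij}|=1$, the corresponding operator satisfies $\langle M_0[z]u,u\rangle=\sum\|u_i-z_{ij}K_{ij}u_j\|^2$. Suppose that this vanishes. The tree edges force all the $u_i$ to be unimodular multiples of one vector of $\mathbb C^2$. The two special edges force this vector to be zero, because $K'$ and $K''$ have no common eigenvector.

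By compactness, there is $\kappa>0$ with $M_0[z]\ge2\kappa I$ for all such $z$. Hence $Q=Q_0-\kappa\|\cdot\|^2$ is positive definite and phase-nonnegative.

Now index the clones by the four vectors $s\in\{(\pm1,0),(0,\pm1)\}$, which every $K_{ij}$ permutes. Take $u_{i,s}=s$, and $\pi_{ij}(s)=K_{ij}^{-1}s$ on the edges. Then $Q_0^\pi(u)=0$, so $Q^\pi(u)=-4n\kappa<0$. By Proposition 3.1, $Q$ is not pairwise. $\square$

Combining Theorems 3.2, 4.1 and 4.2 gives the following picture. With at most three players, a coupling that withstands all constant delays withstands all fair schedules. With four players in the plane and five links, there is a coupling that withstands all constant delays, but for which a periodic reordering causes divergence, whatever the costs-to-move.

This phenomenon requires vector decisions. If all $\mathcal X_i=\mathbb R$, phase-nonnegativity implies that the comparison matrix, with diagonal entries $D_i$ and off-diagonal entries $-|M_{ij}|$, is nonnegative definite. By the Cauchy–Schwarz inequality all lifts are then nonnegative. So for scalar decisions, pairwise coupling, phase-nonnegativity and nonnegative definiteness of the comparison matrix are equivalent, in agreement with [8, 18].

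## 5. Applications to dynamical games and partial differential equations

### 5.1. A pollution game

Section 4.1 of [3] proposes a game in which $n$ players suffer from their total emission. Let player $i$ choose $x_i\in\mathbb R$ and bear the cost

$$h_i(x_i)+\frac12\Big(\sum_jb_jx_j\Big)^2,\qquad b_j>0.$$

Assume that $f_i(\xi)=h_i(\xi)-\frac{c_i}2\xi^2$ is closed convex proper for some $c_i\ge0$. Best responses with costs-to-move are then described by $(\mathcal A)$ with $M=bb^{\mathsf T}+\operatorname{diag}(c_i)$.

The comparison matrix is $\operatorname{diag}(c_i+2b_i^2)-bb^{\mathsf T}$. It is nonnegative definite exactly when

$$\sum_{i=1}^n\frac{b_i^2}{c_i+2b_i^2}\le1.\tag{12}$$

If (12) holds and an equilibrium exists, play converges almost surely to an equilibrium under every fair schedule. If (12) fails, take $h_i(\xi)=\frac12(c_i+\varepsilon)\xi^2$ on $\mathbb R$ with $\varepsilon$ small. Then, whatever the costs-to-move, some constant delays produce exponentially divergent play.

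When all $c_i=0$, condition (12) holds only for two players. For identical players it reads $c\ge(n-2)b^2$.

### 5.2. Domain decomposition

Split a bounded domain $\Omega$ into nonoverlapping Lipschitz subdomains $\Omega_1,\dots,\Omega_n$, with interfaces $\Gamma_{ij}$. Assume that each $\partial\Omega_i\cap\partial\Omega$ has positive surface measure. As in [3, Section 5], take $h\in L^2(\Omega)$, $\mu>0$ and

$$\mathcal X_i=\{v\in H^1(\Omega_i):v=0\text{ on }\partial\Omega_i\cap\partial\Omega\},$$

$$f_i(v)=\frac12\int_{\Omega_i}|\nabla v|^2-\int_{\Omega_i}hv,\qquad Q(v)=\mu\sum_{i<j}\int_{\Gamma_{ij}}|v_i-v_j|^2.$$

The coupling is pairwise, and $L$ is strongly convex by the Poincaré inequality. Theorem 2.1 gives $L(x^k)\to\min L$, and hence almost sure strong convergence in $\prod_iH^1(\Omega_i)$, under every fair schedule. The subdomains may therefore be assigned to processors with free clocks that exchange traces over the lossy network of Section 2.3, with no adjustment of the $\alpha_i$.

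Two questions are left open. We give no rates of convergence. We also do not determine all the schedules under which every pairwise coupling converges: fairness is sufficient and cannot simply be dropped, but we do not claim that it is necessary.
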